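# On the Number of Rounds in Decentralized Reed–Solomon Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the encoding of a systematic Reed–Solomon code of length $N$ by $N$ processors, each having $p$ ports. For codes of constant rate and fixed $p$, Wang and Raviv gave two methods. One takes about $\log_{p+1}N$ rounds and communicates $\Theta(\sqrt N)$ field elements in sequence. The other communicates far less for specially chosen evaluation points, but takes twice as many rounds. We ask whether low communication requires this doubling, and show that it does not.

First, for every fixed $p$ and every $N$, we give a binary field of size $N^{1+o(1)}$ over which every systematic Reed–Solomon code of length $N$ is encoded by a linear algorithm with $(1+o(1))\log_{p+1}N$ rounds and $N^{o(1)}$ communication. Second, let $\epsilon>0$, let $N$ be large, and let $p<N$ exceed a power of $\log q$ that depends on $\epsilon$. Then every systematic Reed–Solomon code of length $N$ over $\mathbb F_q$ is encoded with $\lceil\log_{p+1}N\rceil+2$ rounds and $N^\epsilon$ communication. This second algorithm is linear in small characteristic, and otherwise uses nonlinear local operations.

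## I. Introduction

In many storage and computation systems, data originates at separate nodes, which must compute the parity symbols among themselves. Wang and Raviv [1], [2] formalized this task as follows.

**Definition 1. (Computing a matrix)** A system of $N$ processors contains sources $\mathrm S_0,\dots,\mathrm S_{K-1}$ and sinks $\mathrm T_0,\dots,\mathrm T_{R-1}$. Source $\mathrm S_k$ holds $x_k\in\mathbb F_q$, and all processors know a matrix $\mathbf A\in\mathbb F_q^{K\times R}$. An algorithm *computes* $\mathbf A$ if every $\mathrm T_r$ ends with $\sum_k x_k\mathbf A_{k,r}$. In *decentralized encoding*, the sources and sinks are disjoint and $N=K+R$. In *all-to-all encode*, every processor plays both roles and $N=K=R$.

Our algorithms apply to both settings. A systematic generalized Reed–Solomon code has a generator matrix $[\mathbf I\mid\mathbf A]$ in which $\mathbf A$ is *Cauchy-like* [3], i.e.,

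$$
\mathbf A_{k,r}=\frac{c_k c'_r}{b_r-a_k}. \tag{1}
$$

Here the $K+R$ evaluation points $a_k,b_r$ are distinct, so $q\ge N$, and the scalars $c_k,c'_r$ are nonzero.

There are two ways to compute (1) in [1]. The universal algorithm ignores the structure of $\mathbf A$. It uses essentially the fewest possible rounds, but its messages are long. The specific algorithm interpolates a polynomial with one Fourier transform and evaluates it with another. Its messages are short when the points are suitably chosen, but each transform takes a full pass through the network. At constant rate, the number of rounds therefore doubles.

This paper asks whether the second pass is needed. *Can a systematic Reed–Solomon code be encoded in essentially the minimum number of rounds while keeping the messages short?*

There is a reason to expect a negative answer. A single Fourier-type pass with short messages produces a matrix with large submatrices of low rank, whereas every submatrix of (1) has full rank. We get around this by running several passes at once, each with a different arrangement of the data.

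### Communication model

We use the model of [1]. Any two processors can communicate, and in one round each processor sends at most $p$ messages and receives at most $p$ messages. The schedule and the message lengths may depend on $\mathbf A$, but not on the data. Local computation is free. The two costs are

- $C_1$, the number of rounds;
- $C_2$, the sum over the rounds of the length of the longest message, counted in elements of $\mathbb F_q$.

With start-up time $\alpha$ and per-bit time $\beta$, the total cost is $C=\alpha C_1+\beta\lceil\log_2q\rceil C_2$. For data vectors of length $W$, our bounds on $C_2$ are multiplied by $W$.

An algorithm is *linear* if all its local operations are $\mathbb F_q$-linear, as required in [1]. We depart from this requirement only in the large-characteristic case of Theorem 2.

### Our Contributions

- For any number of ports, we give a linear algorithm, *spin-and-sweep*, for all Cauchy-like matrices over $\mathbb F_{d^m}$, where $m\ge2$ divides $d-1$ (Section IV). Let $\Delta=\sqrt{\log N\log\log N}$. For every $N$, a suitable binary field of size $N2^{O(\Delta)}$ gives $C_1\le\log_{p+1}N+O(\Delta)$ and $C_2\le2^{O(\Delta)}$. For fixed $p$ and $\epsilon>0$, the total cost is then optimal within a factor $1+o(1)$ whenever $\alpha/\beta\ge N^\epsilon$.

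- For large $N$ and $(\log_2q)^{400/\epsilon^2}\le p<N\le q$, we give an algorithm, *split-and-sweep*, with $C_1\le\lceil\log_{p+1}N\rceil+2$ and $C_2\le N^\epsilon$ (Section V). It needs no algebraic structure in the field or in the points, and also computes Vandermonde matrices and their inverses. It is linear when the characteristic is at most $\log_2q$.

| Algorithm | Scope | $C_1$ | $C_2$ |
|---|---|---|---|
| Universal [1] | Any code, fixed $p$ | $\log_{p+1}N+O(1)$ | $\Theta(\sqrt N)$ |
| Specific [1] | Special fields and points, fixed $p$ | $2\log_{p+1}N+O(1)$ | $O(\log N)$ at best |
| Corollary 1 | Special fields, all points, any $p$ | $\log_{p+1}N+O(\Delta)$ | $2^{O(\Delta)}$ |
| Theorem 2 | All fields and points, many ports, nonlinear in large characteristic | $\lceil\log_{p+1}N\rceil+2$ | $N^\epsilon$ |

*Table I. Costs of encoding systematic Reed–Solomon codes of constant rate.*

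## II. Related works

The closest work is [1], which builds on [2] and generalizes the multi-reduce operation of Jeong, Low and Grover [4]. Fast Reed–Solomon encoders are also known for additive subgroups [5], for points derived from elliptic curves [6], and for arbitrary points [7]. In systematic form, these too perform an interpolation followed by an evaluation.

Any network which computes (1) must be a superconcentrator. Conversely, superconcentrators with random coefficients yield MDS codes over exponentially large fields [8], and two butterflies in series are a standard example [9]. That approach does not encode a prescribed code.

Our main borrowed tool is the reduction of polynomial evaluation to grids over small fields. Kedlaya and Umans [10] do this by splitting one variable into many and reducing modulo small primes. Bhargava, Ghosh, Kumar and Mohapatra [11] do it in small characteristic, using curves and derivatives. Both ideas are used below. The identity $\theta^d=\zeta\theta$ of Section IV is familiar from folded Reed–Solomon codes [12], and the coordinate-by-coordinate sweep goes back to Yates [13].

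Applying these reductions separately to interpolation and to evaluation would still take two passes. Moreover, moving data to and from the grids may itself take many rounds. What we add are decompositions of (1) that need only one pass, and arrangements of the grids that respect the port constraint.

## III. General framework

### A. Lower bounds

We first record the number of rounds that every algorithm needs. The argument is that of [1, Lemma 1].

**Lemma 1.** Any algorithm which computes (1) has $C_1\ge\log_{p+1}\max(K,R)\ge\log_{p+1}N-1$.

*Proof.* In $t$ rounds, a processor can influence, and be influenced by, at most $(p+1)^t$ processors. All entries of (1) are nonzero. ∎

The next lemma shows that some extra rounds are unavoidable if $C_2$ is to be small. It is a version of the complementary low-rank property of butterfly factorizations [14].

**Lemma 2.** Let $N=(p+1)^L$. Any all-to-all encode algorithm, linear or not, which computes (1) in $L$ rounds has

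$$
C_2\ge\sum_{t=1}^{L}(p+1)^{\min(t-1,\,L-t)}.
$$

*Proof.* Form the graph whose vertices are pairs (processor, time), with one edge per message and one edge from each processor to its own next copy. Each input starts at most $N$ paths of length $L$, and must reach all $N$ outputs. Hence each input is joined to each output by exactly one path, and the edges of every round form a $(p+1)$-regular bipartite graph.

A message of round $t$ is therefore reached from a set $I$ of $(p+1)^{t-1}$ inputs, and reaches a set $J$ of $(p+1)^{L-t}$ outputs. All paths from $I$ to $J$ use this message. If the inputs outside $I$ are zero, the message thus determines the outputs in $J$. Its length is at least the rank of the $I\times J$ submatrix, which is $\min(|I|,|J|)$. ∎

For fixed $p$ this bound is $\Theta(\sqrt N)$, and it equals the cost of the universal algorithm of [1].

### B. Exchange within groups

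Both of our algorithms repeatedly partition the processors into groups and share data within each group. This is the all-gather operation of Bruck *et al.* [15].

**Lemma 3.** Suppose that processors are divided into disjoint groups of size at most $g$, and that each holds at most $w$ symbols. Then each can learn all symbols of its group with $C_1\le\lceil\log_{p+1}g\rceil$ and $C_2\le2gw$.

*Proof.* Order each group cyclically. In round $t$, each member sends all it knows to the members at offsets $\rho(p+1)^{t-1}$, for $1\le\rho\le p$. This message has at most $(p+1)^{t-1}w$ symbols. The exchange ends after $T=\lceil\log_{p+1}g\rceil$ rounds, and the lengths sum to at most $2(p+1)^{T-1}w\le2gw$. ∎

## IV. Algorithm for any number of ports

In this section $q=d^m$, where $d$ is a prime power and $m\ge2$ divides $d-1$. We write the function $x\mapsto1/x$ as a short sum of monomials in several coordinate systems of $\mathbb F_q$. These systems form one orbit of a small group, which makes it cheap to move the data between them.

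### A. Decomposing the inverse function

Let $\zeta\in\mathbb F_d$ have order $m$. The integer $(q-1)/(d-1)=1+d+\dots+d^{m-1}$ is divisible by $m$, so $\zeta$ is a $(d-1)$-th power in $\mathbb F_q^*$. Hence there is $\theta\in\mathbb F_q^*$ with $\theta^d=\zeta\theta$.

The elements $1,\theta,\dots,\theta^{m-1}$ are eigenvectors of the $\mathbb F_d$-linear map $x\mapsto x^d$ with distinct eigenvalues, and so form a basis. Thus each $x\in\mathbb F_q$ equals $\xi_x(\theta)$ for a unique $\xi_x\in\mathbb F_d[t]$ of degree less than $m$, and

$$
x^{d^i}=\xi_x(\zeta^i\theta). \tag{2}
$$

For $s\in\mathbb F_d^*$, define

$$
\mathbf z(x)=\big(\xi_x(1),\xi_x(\zeta),\dots,\xi_x(\zeta^{m-1})\big),
\qquad T_sx=\xi_x(s\theta).
$$

The map $\mathbf z:\mathbb F_q\to\mathbb F_d^m$ is an $\mathbb F_d$-linear bijection. The maps $T_s$ form an $\mathbb F_d$-linear action of $\mathbb F_d^*$, with $T_s\theta^j=s^j\theta^j$ for $j<m$. We write $\mathbf z^{\mathbf e}=\prod_{i=0}^{m-1}z_i^{e_i}$, where $0^0=1$.

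**Lemma 4.** There are a set $\mathcal E\subseteq\mathbb Z_{\ge0}^m$ of size at most $(2m^2)^m$ and coefficients $\psi_{s,\mathbf e}\in\mathbb F_q$ such that, for all $x\in\mathbb F_q$,

$$
x^{q-2}=\sum_{s\in\mathbb F_d^*}\sum_{\mathbf e\in\mathcal E}
\psi_{s,\mathbf e}\,\mathbf z(T_sx)^{\mathbf e}. \tag{3}
$$

*Proof.* Write $q-2=\sum_{i=0}^{m-1}\delta_id^i$, with $\delta_0=d-2$ and $\delta_i=d-1$ for $i>0$. Let

$$
H_x(t)=\prod_{i=0}^{m-1}\xi_x(\zeta^it)^{\delta_i}.
$$

By (2), $H_x(\theta)=x^{q-2}$. Also, $\deg H_x<m^2(d-1)$.

By the Chinese remainder theorem, a polynomial of degree less than $m^2(d-1)$ is a linear function of its residues modulo $(t-s)^{m^2}$, for $s\in\mathbb F_d^*$. Substitute $t=s(1+\eta)$, and note that $H_x(s(1+\eta))=H_{T_sx}(1+\eta)$. We obtain constants $w_{s,j}\in\mathbb F_q$, independent of $x$, with

$$
x^{q-2}=\sum_{s\in\mathbb F_d^*}\ \sum_{0\le j<m^2}
w_{s,j}\,[\eta^j]\,H_{T_sx}(1+\eta), \tag{4}
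$$

where $[\eta^j]$ denotes the coefficient of $\eta^j$.

For $y\in\mathbb F_q$, the coefficients of $\xi_y$ are fixed linear forms in $\mathbf z=\mathbf z(y)$. Therefore $\xi_y(\zeta^i(1+\eta))=z_i+\eta G_i$, where $G_i$ is a fixed linear form in $\mathbf z$ with coefficients in $\mathbb F_d[\eta]$. Consequently,

$$
H_y(1+\eta)=\prod_{i=0}^{m-1}(z_i+\eta G_i)^{\delta_i}.
$$

A term of this product which contributes to $\eta^j$, for $j<m^2$, takes the second summand from fewer than $m^2$ factors. In such a term, the exponent of each $z_i$ differs from $\delta_i$ by less than $m^2$. Let $\mathcal E$ be the set of exponent vectors with this property. Substituting in (4) gives (3). ∎

### B. Spin-and-sweep

Define $y:\mathbb F_q\to\mathbb F_q$ by $y(a_k)=c_kx_k$, and $y(a)=0$ at all other points. Sink $\mathrm T_r$ requires $c'_rY(b_r)$, where

$$
Y(b)=\sum_{a\in\mathbb F_q}y(a)(b-a)^{q-2}.
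$$

Let $\kappa=\lceil\log_d(q/N)\rceil$, and let $U$ be the $\mathbb F_d$-span of $1,\theta,\dots,\theta^{\kappa-1}$. It has $d^{m-\kappa}\le N$ cosets. Assign each coset to a different processor, called its *host*. A function on $\mathbb F_q$ is stored by keeping its value at $a$ in the host of $a+U$.

Since $T_sU=U$, the maps $T_s$ permute the cosets. The hosts are thereby partitioned into *orbits* of size less than $d$.

**Load phase:** The sources are grouped by the coset of $a_k$, and exchange their values within each group. One member of each group then sends the values to the host of that coset. The function $y$ is now stored.

**Spin phase:** The hosts exchange their values within each orbit. They can then store, for every $s\in\mathbb F_d^*$ and $\mathbf e\in\mathcal E$, the function

$$
y^{(0)}_{s,\mathbf e}(a)=y(T_s^{-1}a).
$$

**Sweep phase:** Let $\nu_0,\dots,\nu_{m-1}\in\mathbb F_q$ be the preimages under $\mathbf z$ of the unit vectors. For $i=0,\dots,m-1$, and simultaneously for all $(s,\mathbf e)$, the hosts compute

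$$
y^{(i+1)}_{s,\mathbf e}(a)
=\sum_{\sigma\in\mathbb F_d}\sigma^{e_i}\,y^{(i)}_{s,\mathbf e}(a-\sigma\nu_i). \tag{5}
$$

All points in (5) lie in one coset of $U+\mathbb F_d\nu_i$, which contains at most $d$ cosets of $U$. So each step is one exchange in disjoint groups of size at most $d$. After the last step,

$$
y^{(m)}_{s,\mathbf e}(b)=\sum_{a\in\mathbb F_q}y(a)\,\mathbf z(b-T_sa)^{\mathbf e}.
$$

**Unload phase:** By the last equation, (3), and the linearity of $T_s$,

$$
Y(b)=\sum_{s,\mathbf e}\psi_{s,\mathbf e}\,y^{(m)}_{s,\mathbf e}(T_sb).
$$

One more exchange within the orbits therefore lets the hosts store $Y$. Each host sends its values of $Y$ to one sink whose point lies in its coset, if there is one. That sink broadcasts them to the other such sinks along a $(p+1)$-nomial tree.

**Theorem 1.** Let $q=d^m$, where $d$ is a prime power and $m\ge2$ divides $d-1$, and let $\kappa=\lceil\log_d(q/N)\rceil$. For every $p\ge1$, spin-and-sweep is a linear algorithm which computes any Cauchy-like matrix over $\mathbb F_q$ with

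$$
C_1\le(m+2\kappa+2)\lceil\log_{p+1}d\rceil+2,
\qquad
C_2\le2(m+3)\,d^{\kappa+2}(2m^2)^m.
$$

*Proof.* Correctness was shown above, and every local operation is linear. The hosts perform $m+2$ exchanges in groups of size at most $d$. Before each of them, a host holds at most $d^\kappa\cdot d\cdot|\mathcal E|$ symbols. By Lemma 3, these exchanges take $(m+2)\lceil\log_{p+1}d\rceil$ rounds and contribute at most $2(m+2)d^{\kappa+2}(2m^2)^m$ to $C_2$.

The exchange among the sources and the broadcast among the sinks involve groups of size at most $d^\kappa$. Each takes at most $\kappa\lceil\log_{p+1}d\rceil\le md$ rounds. The transfers to and from the hosts take one round each. These four operations contribute at most $(4+md)d^\kappa\le2d^{\kappa+2}$ to $C_2$. ∎

It remains to choose the field.

**Corollary 1.** For every $N\ge4$ there is a power of two $q$, with $2N\le q\le N2^{O(\Delta)}$, such that for every $p$, every Cauchy-like matrix over $\mathbb F_q$ is computed on $N$ processors by a linear algorithm with

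$$
C_1\le\log_{p+1}N+O(\Delta),\qquad C_2\le2^{O(\Delta)}.
$$

Here $\Delta=\sqrt{\log_2N\log_2\log_2N}$, and the implied constants are absolute.

*Proof.* Choose $j\ge2$ so that $m=2^j-1$ is $\Theta(\sqrt{\log N/\log\log N})$. Let $h$ be the least multiple of $j$ with $hm\ge\log_2(2N)$, and put $d=2^h$ and $q=d^m$. Then $m\mid d-1$. Moreover, $h=O(\Delta)$ and $\log_2(q/N)\le jm+1=O(\Delta)$, so that $\kappa h=O(\Delta)$. Since $m\log m=O(\Delta)$ as well, the claim follows from Theorem 1. ∎

For fixed $p$ and $\alpha/\beta\ge N^\epsilon$, this gives $C=(1+o(1))\,\alpha\log_{p+1}N$, which matches Lemma 1.

**Remark 1.** Far fewer extra rounds suffice to reach any fixed power of $N$. Let $p=1$, fix an integer $c\ge2$, and take $m=2^j-1$, $d=2^{cj}$ and $q/2\le N\le q$. Then $\kappa\le1$, and as $j\to\infty$, Theorem 1 gives

$$
C_1\le\log_2N+4c\log_2\log_2N+3,\qquad C_2\le N^{2/c+o(1)}.
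$$

## V. Algorithm for arbitrary fields and points

Lemma 4 relies on a special field, and is efficient only if the field is not much larger than $N$. We now drop both requirements in exchange for more ports.

Fix $\epsilon\in(0,1)$, and let $\gamma=20/\epsilon$ and $\lambda=\log_2q$. Throughout this section,

$$
\lambda^{\gamma^2}\le p<N\le q,
$$

and $N$, hence also $\lambda$, is sufficiently large in terms of $\epsilon$.

Let $n=\lceil\log_{p+1}N\rceil$. Put $P_1=\dots=P_{n-1}=p+1$ and $P_n=\lfloor N/(p+1)^{n-1}\rfloor$. Then $P_n\le p+1$ and $N/2<\prod_jP_j\le N$. Further, let

$$
d=\lceil\lambda^\gamma\rceil,\qquad
m_j=\lceil\log_d(2P_j)\rceil,\qquad
m=\sum_{j=1}^n m_j,\qquad D=3md.
$$

Here $d$ need not be a prime power. We have $2P_j\le d^{m_j}\le2dP_j$. Also $n\le2\log_{p+1}N$ and $2d\le p^{3/(2\gamma)}$, so $(2d)^n\le N^{3/\gamma}$. It follows that

$$
N<d^m\le N^{1+3/\gamma},\qquad n\le m\le\lambda. \tag{6}
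$$

### A. Chains

A sweep replaces the coordinates of a source by those of a sink, one at a time. Its $i$-th step sees the first $i$ coordinates of the sink and the last $m-i+1$ coordinates of the source. This suggests the following notion.

**Definition 2. (Chain)** A *chain* is a product $\Phi(\mathbf u,\mathbf v)=\phi_1\cdots\phi_m$, where

$$
\phi_i\in\mathbb F_q[v_1,\dots,v_i,u_i,\dots,u_m],
$$

each factor has degree less than $d$ in each variable, and the total degrees of the factors sum to at most $D$. A matrix $\mathbf A$ is *chained* if there are points $\mathbf u_k,\mathbf v_r\in\mathbb F_q^m$ and at most $m$ chains whose sum takes the value $\mathbf A_{k,r}$ at $(\mathbf u_k,\mathbf v_r)$, for all $k,r$.

The key observation is that the classical telescoping formula for a multivariate divided difference has exactly this form.

**Lemma 5.** Up to scaling rows and columns, every Cauchy-like matrix is chained. The same holds for every Vandermonde matrix $(b_r^k)_{k,r}$, and for the inverse of every invertible Vandermonde matrix.

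*Proof.* Write $\iota(a)=(a,a^d,\dots,a^{d^{m-1}})$.

*Cauchy-like matrices.* Let $f(z)=\prod_k(z-a_k)$. Up to scaling, the entries of (1) are

$$
\frac{f(b_r)}{b_r-a_k}=\frac{f(b_r)-f(a_k)}{b_r-a_k}.
$$

Since $\deg f<d^m$, writing exponents in base $d$ gives an $m$-variate polynomial $F$, of degree less than $d$ in each variable, with $F(\iota(z))=f(z)$. Define the polynomials

$$
g(u,v)=\frac{v^d-u^d}{v-u},
$$

$$
F_i=\frac{F(v_1,\dots,v_i,u_{i+1},\dots,u_m)-F(v_1,\dots,v_{i-1},u_i,\dots,u_m)}{v_i-u_i}.
$$

Then $F(\mathbf v)-F(\mathbf u)=\sum_i(v_i-u_i)F_i$. At $\mathbf u=\iota(a)$ and $\mathbf v=\iota(b)$, we have $v_{j+1}-u_{j+1}=(v_j-u_j)g(u_j,v_j)$. Hence, for $a\ne b$,

$$
\frac{f(b)-f(a)}{b-a}=\sum_{i=1}^m F_i\prod_{j<i}g(u_j,v_j). \tag{7}
$$

The $i$-th summand is a chain, with $\phi_j=g(u_j,v_j)$ for $j<i$, $\phi_i=F_i$, and $\phi_j=1$ for $j>i$. Its degrees sum to less than $2md$.

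*Vandermonde matrices.* Identify the digits $0,\dots,d-1$ with distinct elements of $\mathbb F_q$. By interpolation, any dependence on digits is polynomial, of degree less than $d$ in each digit. Let $\mathbf u_k$ list the digits of $k=\sum_ik_id^{i-1}$, and let $\mathbf v_r=\iota(b_r)$. Then $b_r^k=\prod_iv_i^{k_i}$ is a single chain.

*Inverses.* Let the points be $a_k$, and write $f(z)=\prod_k(z-a_k)=\sum_t f_tz^t$. Up to a row scalar, entry $(k,r)$ of the inverse is the coefficient of $z^r$ in $f(z)/(z-a_k)$, namely $\sum_{t>r}f_ta_k^{t-r-1}$. Let $\mathbf u_k=\iota(a_k)$, and let $\mathbf v_r$ list the digits of $r$. The terms for which $i$ is the highest position where the digits of $t$ and $r$ differ sum to

$$
\Big(\prod_{j<i}u_j^{\,d-1-r_j}\Big)
\sum_{\substack{t:\ t_i>r_i,\\ t_j=r_j\ \text{for } j>i}}
f_t\,u_i^{\,t_i-r_i-1}\prod_{j<i}u_j^{t_j}.
$$

The inner sum depends only on $u_1,\dots,u_i$ and $r_i,\dots,r_m$. Reversing the order of the coordinates therefore turns each of these $m$ expressions into a chain. Its degrees sum to at most $2(m-1)d+(m+1)d\le D$. ∎

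### B. Reduction to small grids

The grid $\mathbb F_q^m$ is too large to sweep. We replace it by several smaller grids, following [10], [11].

**Definition 3. (Grid problem)** A *grid problem* consists of a finite set $\Omega$, a field $\mathbb E$, positions $\bar{\mathbf u}_k,\bar{\mathbf v}_r\in\Omega^m$, and $\mathbb E$-valued functions $\bar\phi_i(v_1,\dots,v_i,u_i,\dots,u_m)$ for $1\le i\le m$. Source $\mathrm S_k$ holds $y_k\in\mathbb E$, and sink $\mathrm T_r$ requires

$$
\sum_k y_k\prod_{i=1}^m\bar\phi_i(\bar{\mathbf u}_k,\bar{\mathbf v}_r).
$$

Since the evaluation points are arbitrary, their positions might cluster. We randomize the reduction to prevent this.

**Lemma 6.** Computing a chained matrix reduces, by local operations, to at most $d^2\lambda^9$ grid problems. The reduction uses random choices that are independent of the data, and is correct for every outcome. In each grid problem:

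1. $2md\le|\Omega|\le d\lambda^4$, and an element of $\mathbb E$ is represented by at most $\lambda$ elements of $\mathbb F_q$;
2. the $K+R$ positions are independent, and each takes any given value with probability at most $2|\Omega|^{-m}$.

If the characteristic of $\mathbb F_q$ is at most $\lambda$, then $\mathbb E$ is an extension of $\mathbb F_q$ and the reduction is linear.

*Proof.* It suffices to use at most $(d\lambda^4)^2$ grid problems for each chain $\Phi$. Write $q=\ell^e$ with $\ell$ prime, and $\mathbb F_q=\mathbb F_\ell(\theta)$. Represent each element of $\mathbb F_q$ by the polynomial in $\mathbb F_\ell[t]$ of degree less than $e$ whose value at $\theta$ is that element. Note that $e\le\lambda$ and $d\lambda^4\le q$.

*The case $\ell\le\lambda$.* Let $\Omega$ be the smallest field of characteristic $\ell$ with at least $2D\lambda$ elements, so that $|\Omega|\le2D\lambda^2\le d\lambda^4$. Let $\mathbb E$ be the compositum of $\Omega$ and $\mathbb F_q$. Its degree over $\mathbb F_q$ is at most $\log_2|\Omega|\le\lambda$.

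Let $\mu$ be the minimal polynomial of $\theta$ over $\mathbb F_\ell$. To the representative of each coordinate of each $\mathbf u_k$ and $\mathbf v_r$, add $\rho\mu(t)$, with an independent uniform $\rho\in\Omega$. This gives $\mathbf u_k(t),\mathbf v_r(t)\in\Omega[t]^m$, whose values at $\theta$ are $\mathbf u_k,\mathbf v_r$.

Sink $\mathrm T_r$ needs the value at $\theta$ of

$$
\sum_kx_k\Phi(\mathbf u_k(t),\mathbf v_r(t))\in\mathbb E[t],
$$

which has degree at most $De$. There are at least $2D\lambda-e>De$ elements $\omega\in\Omega$ with $\mu(\omega)\ne0$. Evaluating at any such $\omega$ is a grid problem with independent uniform positions. The sink finishes by interpolation, which is linear.

*The case $\ell>\lambda$.* Regard the representatives as integer polynomials with coefficients in $[0,\ell-1]$. In this way, lift the data, the coordinates, and the coefficients of each $\phi_i$ to $\mathbb Z[t]$. To each coordinate add $\ell\rho$, with an independent uniform integer $\rho\in[0,q^2-1]$. Denoting lifts by hats, let

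$$
Y_r(t)=\sum_k\hat x_k\prod_{i=1}^m\hat\phi_i(\hat{\mathbf u}_k,\hat{\mathbf v}_r).
$$

The homomorphism $\mathbb Z[t]\to\mathbb F_q$ with $t\mapsto\theta$ maps $Y_r$ to the value that $\mathrm T_r$ needs.

We have $\deg Y_r\le(D+m+1)(e-1)<2D\lambda$. The coefficients of $Y_r$ are nonnegative, and so are bounded by $Y_r(1)$. At $t=1$, a lifted datum or coefficient is at most $q$, and a lifted coordinate is at most $q^4$. By (6), each $\phi_i$ has at most $d^{m+1}\le q^3$ monomials. Hence

$$
Y_r(1)\le q^{2+4m+4D}\le q^{6D}.
$$

Let $Q=\lceil7D\lambda\rceil$, so that $2Q\le d\lambda^4$. By the prime number theorem, the primes in $(Q,2Q]$ have product at least $2^Q$ for large $Q$. After omitting $\ell$, their product still exceeds $q^{6D}$.

For each remaining prime $\pi$ and each $\omega\in\mathbb F_\pi$, computing $Y_r(\omega)\bmod\pi$ is a grid problem with $\Omega=\mathbb E=\mathbb F_\pi$. There are at most $(2Q)^2$ such problems. From their answers, the sink recovers $Y_r$ by interpolation and the Chinese remainder theorem.

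Finally, $\ell$ is invertible modulo $\pi$. So a coordinate of a position takes any given value with probability at most $(1+\pi/q^2)/\pi$. Since $m\pi\le q^2/2$, property 2 follows. ∎

### C. Split-and-sweep

Label $\prod_jP_j$ of the processors by the elements of $[P_1]\times\dots\times[P_n]$. Divide the $m$ coordinates into consecutive *batches* of sizes $m_1,\dots,m_n$.

For each grid problem, fix maps $\Omega^{m_j}\to[P_j]$ whose fibers are as equal as possible. Together they assign a *host* to each point of $\Omega^m$. Since $|\Omega|^{m_j}\ge2mP_j$ and $n\le m$, the number of points at one host is at most

$$
\prod_{j=1}^n\Big\lceil\frac{|\Omega|^{m_j}}{P_j}\Big\rceil
\le\Big(1+\frac1{2m}\Big)^n\frac{|\Omega|^m}{\prod_jP_j}
\le\frac{4|\Omega|^m}{N}. \tag{8}
$$

**Lemma 7.** The random choices in Lemma 6 can be fixed so that, in each grid problem, each processor hosts the positions of at most $3\lambda$ sources and sinks.

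*Proof.* By (8) and Lemma 6, a position has a given host with probability at most $8/N$. There are at most $2N$ independent positions. With $j=\lceil3\lambda\rceil$, the probability that at least $j$ of them have this host is at most $16^j/j!\le2^{-j}\le q^{-3}$. There are at most $Nd^2\lambda^9\le q^2$ pairs of a host and a grid problem, so a union bound completes the proof. ∎

We fix such choices in advance, so the algorithm is deterministic. All grid problems are run simultaneously.

**Split phase:** Each source applies its row scalar and computes its values $y_k$ for the grid problems. It sends each value to the host of the corresponding position. The hosts form

$$
y^{(0)}(\mathbf u)=\sum_{k:\ \bar{\mathbf u}_k=\mathbf u}y_k.
$$

By Lemma 7, each processor sends and receives at most $3d^2\lambda^{10}\le p$ messages. This phase therefore takes one round.

**Sweep phase:** For $i=1,\dots,m$, define

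$$
y^{(i)}(v_1,\dots,v_i,u_{i+1},\dots,u_m)
=\sum_{u_i\in\Omega}\bar\phi_i\cdot
y^{(i-1)}(v_1,\dots,v_{i-1},u_i,\dots,u_m).
$$

This is well defined, because $\bar\phi_i$ involves only the displayed variables. Expanding the recursion shows that $y^{(m)}(\bar{\mathbf v}_r)$ is the value required by $\mathrm T_r$.

The steps in batch $j$ combine only points which agree outside that batch. The labels of their hosts agree outside position $j$. So the hosts form disjoint groups of size $P_j\le p+1$, and one round of exchange lets them perform the entire batch locally. This phase takes $n$ rounds.

**Unload phase:** The host of $\bar{\mathbf v}_r$ sends $y^{(m)}(\bar{\mathbf v}_r)$ to $\mathrm T_r$. As in the split phase, one round suffices. The sink reconstructs its value as in Lemma 6, and applies its column scalar.

**Theorem 2.** Let $\epsilon\in(0,1)$, let $N$ be sufficiently large in terms of $\epsilon$, and suppose that $(\log_2q)^{400/\epsilon^2}\le p<N\le q$. Split-and-sweep computes any Cauchy-like, Vandermonde, or inverse Vandermonde matrix over $\mathbb F_q$ with

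$$
C_1\le\lceil\log_{p+1}N\rceil+2,\qquad C_2\le N^\epsilon.
$$

The algorithm is linear if the characteristic of $\mathbb F_q$ is at most $\log_2q$.

*Proof.* Correctness, linearity and the bound on $C_1$ follow from Lemmas 5–7 and the description above. By (6),

$$
|\Omega|^m\le(d^m)^{1+4/\gamma}\le N^{1+8/\gamma}.
$$

Hence, by (8) and Lemma 6, the number of symbols in any message, or kept by any processor between rounds, is at most

$$
w=4d^2\lambda^{10}N^{8/\gamma}.
$$

Moreover,

$$
(n+2)\cdot4d^2\lambda^{10}\le\lambda^{2\gamma+12}\le\lambda^{3\gamma}\le N^{3/\gamma}.
$$

Thus $C_2\le(n+2)w\le N^{11/\gamma}\le N^\epsilon$. ∎

By Lemma 1, the number of rounds is within two of the minimum for all-to-all encode of (1), and within three for decentralized encoding.

**Remark 2.** Theorem 2 also yields sparse factorizations. Fix the characteristic and an integer $h\ge1$, let $\log q=N^{o(1)}$, and take $p=\lfloor N^\epsilon\rfloor$ in the all-to-all setting. Divide the rounds into $h$ runs of nearly equal length. Over one run, the state of a processor depends on the states of at most $N^{1/h}(p+1)^4$ processors, and each state has at most $N^\epsilon$ symbols. Since $\epsilon$ is arbitrary, every $N\times N$ Cauchy-like matrix over $\mathbb F_q$ is a product of $h$ matrices with $N^{1+1/h+o(1)}$ nonzero entries in total.

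## VI. Discussion and Future Work

We showed that short messages do not force a second pass in systematic Reed–Solomon encoding. With a fixed number of ports, this holds for all codes over suitable binary fields of nearly linear size. With sufficiently many ports, it holds for all fields and points. The results are asymptotic, and our messages are longer than those of the two-pass algorithm of [1]. That algorithm remains preferable where it applies and the start-up time is small.

Three questions remain open. The first is whether one pass suffices over all fields, and in particular over prime fields, when $p$ is fixed. The obstacle in our proof is the unstructured communication in the first and last rounds of split-and-sweep. The second is whether Theorem 2 can be made linear in large characteristic. The third is whether some Reed–Solomon codes of constant rate admit $(1+o(1))\log_{p+1}N$ rounds with polylogarithmic $C_2$ for fixed $p$.
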